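# Correlation Clustering When the Sample Arrives Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online correlation clustering has no sublinear competitive ratio under adversarial arrivals, but it becomes tractable once a random sample of the vertices is shown to the algorithm in advance. We ask what happens when the sample must itself be clustered online, in an order chosen by the adversary. More generally, the vertices are split at random into $k$ *waves*, and the adversary orders each wave. For the total number of disagreements, we prove that the optimal competitive ratio with $k$ waves is $\Theta(n^{1/(2^k-1)})$. Hence about $\log_2\log_2 n$ waves are necessary and sufficient for a constant ratio, whereas Pivot needs $\Omega(\log n)$. The lower bound holds even if the algorithm chooses the waves adaptively.

We also determine the optimal ratio, up to a constant factor, for every choice of wave sizes and every fixed finite $\ell_p$-norm of the disagreement vector. One deterministic algorithm attains all of these ratios without knowing $n$, $p$, or where the waves begin and end. The resulting formula singles out one norm: matching the power of random order takes $\Theta(\log\log n)$ waves for every fixed finite $p\neq2$, but $\Theta(\log n)$ waves for $p=2$.

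## 1 Introduction

An instance of *correlation clustering* [BBC04] is a complete graph on $n$ vertices whose edges are labeled positive or negative. A partition of the vertices *disagrees* with each positive edge that it cuts and each negative edge that it leaves uncut. Its *disagreement vector* counts these edges at every vertex. The $\ell_1$-norm of this vector measures the total error, and larger $\ell_p$-norms give more weight to the vertices that are treated worst.

In the online problem, each arriving vertex reveals its edges to earlier vertices and is assigned a cluster for good. Against an adversarial order, every algorithm is $\Omega(n)$-competitive [MSS10]. Two ways of weakening the adversary are known to help. In the *random-order* (RO) model, the Pivot algorithm is 3-competitive for the $\ell_1$-norm [ACN08]. In the *online-with-a-sample* (AOS) model, the algorithm first sees the subgraph induced by a random $\varepsilon$-fraction of the vertices, and the adversary orders the rest. There the optimal $\ell_1$ ratio is $\Theta(1/\varepsilon)$ [LMVWZ21], and Davies, Moseley, and Newman [DMN26a] obtain polylogarithmic ratios for all $\ell_p$-norms at once when $\varepsilon$ is constant.

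As observed in [DMN26a], each model gives something up. The RO model leaves the adversary no say in the order, and the AOS model handles part of the input offline. Indeed, the sample enjoys two separate privileges: it comes first, and it is seen all at once. We keep only the first.

> *Is a random sample still useful if it must be clustered online, in adversarial order?*

Clustering the sample is now an online problem of the original kind, so it could be preceded by a sample of its own, and so on. The vertices then arrive in random waves, each ordered by the adversary. A service that admits its users in stages faces this situation: it decides who is invited at each stage, but not who shows up first.

> *How many waves are needed to recover the full power of random order?*

### Our Contributions

We answer both questions. A *schedule* is a sequence $0\le\varepsilon_0<\varepsilon_1<\dots<\varepsilon_k=1$. A random $\varepsilon_0$-fraction of the vertices is shown offline, and a random $\varepsilon_j$-fraction has appeared by the end of wave $j$. The schedule is *fully online* if $\varepsilon_0=0$. Section 2.1 gives the formal model. All guarantees are in expectation.

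**Theorem 1.** *For every $k\ge1$, there is a fully online schedule with $k$ waves under which Algorithm 1 is $O(n^{1/(2^k-1)})$-competitive for the $\ell_1$-norm. Conversely, every randomized algorithm with $k$ waves and no offline sample is $\Omega(n^{1/(2^k-1)})$-competitive, even if it chooses the members of each wave after seeing the previous waves. The hidden constants are absolute.*

The optimal ratios for one, two, three, and four waves are thus of order $n$, $n^{1/3}$, $n^{1/7}$, and $n^{1/15}$. The upper bound comes from a formula that covers all schedules and norms. Define

$$
\phi_p(s):=\min\{s^{2/p},\ n^{1-1/p}s^2\},\qquad \eta_j:=\max\{\varepsilon_j,\ 1/n\},\qquad \rho_p:=\max_{1\le j\le k}\frac{\phi_p(\varepsilon_j)}{\eta_{j-1}}.
$$

In particular, $\rho_1=\max_j\varepsilon_j^2/\eta_{j-1}$. The term $j=k$ shows that $\rho_p\ge1$.

**Theorem 2.** *For every schedule and every $p\in[1,\infty]$, the following hold with absolute constants.*

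1. **(Upper bound)** *Algorithm 1, which is deterministic and knows neither $n$, $p$, nor the schedule, is $O(\min\{p,\log n\}\cdot\rho_p)$-competitive for the $\ell_p$-norm.*
2. **(Lower bound)** *Every randomized algorithm is $\Omega(\rho_p)$-competitive for the $\ell_p$-norm, even if it knows $n$, $p$, the schedule, and the wave of each vertex.*

The table lists some consequences for the $\ell_1$-norm. Its last column, from Proposition 1 in Appendix A, shows why a new algorithm is needed.

| Arrivals (fully online) | Optimal ratio | Pivot |
|---|---|---|
| Sample of rate $\varepsilon\ge1/n$, then the rest | $\Theta(\varepsilon^2n+1/\varepsilon)$ | $\Omega(\varepsilon n+1/\varepsilon)$ |
| $k$ waves of equal expected size | $\Theta(1+n/k^2)$ | $\Omega(1+n/k)$ |
| Best schedule with $k$ waves | $\Theta(n^{1/(2^k-1)})$ | $\Omega(n^{1/k})$ |

The first row answers our first question. An online sample of constant rate gives no asymptotic improvement over having no sample, but a *smaller* sample does help. The best rate is $\Theta(n^{-1/3})$.

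The answer to the second question depends on the norm.

**Theorem 3.** *Fix $p\in[1,\infty)$ and let $\rho_p^*:=\max\{1,n^{1/2-1/p}\}$. The best ratio over all fully online schedules is $\Theta(\rho_p^*)$, as is the best ratio in random order. The number of waves needed for ratio $O(\rho_p^*)$ is $\Theta(\log\log n)$ if $p\ne2$, and $\Theta(\log n)$ if $p=2$.*

Waves also make an offline sample more valuable. Given $\varepsilon_0=\varepsilon\ge1/n$, the schedule $\varepsilon_j=\varepsilon^{(2^{k-j}-1)/(2^k-1)}$ has $\rho_1=(1/\varepsilon)^{1/(2^k-1)}$. Splitting the online vertices into just two random waves therefore improves the tight AOS ratio $\Theta(1/\varepsilon)$ to $O(\varepsilon^{-1/3})$.

### 1.1 Related work

**Prior work offline.** The $\ell_p$ objectives were introduced by Puleo and Milenkovic [PM16]. A single clustering approximates all of them within a constant factor [DMN24], and the same holds for all monotone symmetric norms [CLY24]. We use the *correlation metric* of [DMN23], which is the Jaccard distance between positive neighborhoods. The idea that neighborhood similarity identifies vertices with few disagreements also drives [HIA24] and [CRS25].

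**Prior work online.** Cohen-Addad, Lattanzi, Maggiori, and Parotsidis [CLMP22] compare neighborhoods in the current graph, as we do, and obtain a constant ratio with logarithmic recourse. Our algorithm has no recourse. Its voting step is related to the greedy Vote heuristic [ES09]. A preference for larger clusters also appears in the online algorithm for metric weights in [DMN26b].

**Prior work with samples and semi-random orders.** The AOS model is due to Kaplan, Naori, and Raz [KNR20]. Corrupted samples are studied in [LMVWZ21, HKLNP26], where the sample is still seen offline. Guha and McGregor [GM09] and Lang [Lan17] let an adversary with a bounded buffer rearrange a random order. Batched random order (see [GLR26]) reverses the roles in our model: the adversary forms the batches and chance orders them.

The closest work is [DMN26a]. In the AOS model it gives ratios $O(\varepsilon^{-8}\log^4n)$ for finite $p$ and $O(\varepsilon^{-6}\log n)$ for $p=\infty$, both with high probability. For $p=\infty$, it proves lower bounds of $\Omega(\varepsilon^{-1}\log n)$ in the AOS model, when $n^{-1/4}\le\varepsilon\le3/4$, and $\Omega(n^{1/3})$ in the RO model. These models are the two extremes of ours. At those extremes our proofs give expected ratio $O(\min\{p,\log n\}/\varepsilon)$ and an RO lower bound of $\Omega(n^{1/2-1/p})$. We know of no earlier bounds for the schedules in between.

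Doubly exponential schedules are familiar from batched bandits [PRCS16, GHRZ19] and from the $O(\log\log n)$-pass implementation of Pivot by Ahn et al. [ACGMW15]. In the latter, the schedule limits how many edges are stored, and Pivot itself still runs in uniformly random order.

### 1.2 Technical overview

**Where the formula comes from.** A cluster with about $1/\eta_{j-1}$ vertices may be entirely unseen when wave $j$ starts. Misplacing one of its vertices costs about $1/\eta_{j-1}$. An edge on which the optimum disagrees can force such a mistake if *both* of its endpoints have appeared by the end of wave $j$, which has probability $\varepsilon_j^2$. This suggests the ratio $\varepsilon_j^2/\eta_{j-1}$. Pivot can be misled when only *one* endpoint is early, because it never reconsiders a pivot.

**Containing mistakes.** The adversary can force mistakes at the start of a wave, so the main task is to stop them from spreading. Given a set $C$, we call a vertex a *fault* if, at some step, its visible edges substantially misrepresent its relation to $C$. We prove that, for every order and every $C$, the algorithm recovers $C$ up to nine errors per fault. Two rules make this work. A two-thirds vote prevents a few faults from gluing $C$ to other vertices. Joining the largest eligible cluster prevents them from keeping $C$ split.

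**Counting faults.** The definition of a fault does not refer to the algorithm. Randomness therefore enters only through a comparison of two binomial variables. We bound $p$-th moments once an $n^{-1/2}$-fraction of the vertices has arrived, and first moments before that. This produces the two terms of $\phi_p$.

**Lower bounds.** As in [DMN26a], we use many copies of the two-clique instance of [MSS10]. Our copies contain a whole matching of potential bridges, and the adversary uses whichever one arrives early enough. To handle adaptive waves, we consider the first wave that overtakes a fixed sequence of thresholds, as in lower bounds for batched bandits [GHRZ19].

### 1.3 Organization

Section 2 defines the model and Section 3 gives the algorithm. Section 4 bounds its cost for an arbitrary order. Section 5 proves the upper bound in Theorem 2, and Section 6 optimizes the schedule. The lower bounds in Theorems 1 and 2, and the one for Pivot, are in Appendix A.

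## 2 Preliminaries

Let $G$ have vertex set $V$, with $|V|=n\ge4$. Let $N_u^+$ be the positive neighborhood of $u$, including $u$ itself. If a clustering puts $u$ in the cluster $C(u)$, its disagreement vector is given by $y(u)=|N_u^+\triangle C(u)|$. We write $\mathsf{OPT}_p$ for the minimum of $\|y\|_p$ over all clusterings. Logarithms are to base 2.

### 2.1 The wave model

Fix a schedule. After the adversary chooses $G$, each vertex $v$ receives an independent uniform *stamp* $\tau_v\in(0,1]$. Let $S(s):=\{v:\tau_v\le s\}$. The *offline sample* is $S(\varepsilon_0)$, and *wave $j$* is $S(\varepsilon_j)\setminus S(\varepsilon_{j-1})$.

An order $v_1,\dots,v_n$ is *legal* if it lists the offline sample, then wave 1, then wave 2, and so on. The adversary picks a legal order knowing $G$ and the stamps. At step $t$ the algorithm sees the subgraph induced by

$$V_t:=S(\varepsilon_0)\cup\{v_1,\dots,v_t\},$$

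and irrevocably puts $v_t$ in an existing or a new cluster. It is *$r$-competitive* if its expected cost is at most $r\cdot\mathsf{OPT}_p$ for every $n$-vertex graph and every strategy of the adversary.

**Observation 1.** *For each step $t$ there is a $j\ge1$ with $S(\varepsilon_{j-1})\subseteq V_t\subseteq S(\varepsilon_j)$.*

The schedule $(0,1)$ is the adversarial model, and $(\varepsilon,1)$ is the AOS model. Sorting by stamp gives a uniformly random order, and this order is legal for every schedule.

### 2.2 The correlation metric

The Jaccard distance $J(X,Y):=|X\triangle Y|/|X\cup Y|$ satisfies the triangle inequality on nonempty finite sets [LW71]. For $u,v\in V_t$, define

$$d^t_{uv}:=J(N_u^+\cap V_t,\ N_v^+\cap V_t).$$

In the terminology of [DMN26a], this is the correlation metric on $V_t$. It can be computed at step $t$.

## 3 Algorithm Description

> **Algorithm 1.** At step $t$, with $v=v_t$:
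>
> 1. Call a previously clustered vertex $u$ *near* if $d^t_{uv}\le1/2$.
> 2. Call an existing cluster $L$ *eligible* if more than two thirds of its members are near and $|L|\le2\,|N_v^+\cap V_t|$.
> 3. Add $v$ to a largest eligible cluster, breaking ties by age. If no cluster is eligible, open the cluster $\{v\}$.

Each step takes $O(n^2)$ time. We write $L(v)$ for the final cluster of $v$, and $x$ for the disagreement vector of the output.

### Terminology

The following notions are used only in the analysis.

**Definition 1 (Witnesses and faults).** Let $C\subseteq V$ be nonempty and let $z\in V$. The set of *witnesses* is

$$
W(z,C):=\begin{cases}N_z^+\triangle C&\text{if }z\in C,\\ N_z^+\cap C&\text{if }z\notin C.\end{cases}
$$

We call $z$ a *fault* of $C$ if there is a step $t$ with $z\in V_t$ and

$$|W(z,C)\cap V_t|\ge\max\{1,\ |C\cap V_t|/4\}.$$

Let $b(C)$ be the number of faults of $C$. A vertex that is not a fault is an *insider* if it lies in $C$, and an *outsider* otherwise.

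Note that $z\notin W(z,C)$. Moreover, if the clustering $\mathcal C$ has disagreement vector $y$, then

$$
\sum_{C\in\mathcal C}|W(z,C)|=y(z)+|N_z^+\setminus C(z)|\le2y(z). \tag{1}
$$

## 4 Cost of Algorithm 1 for a Fixed Order

In this section the offline sample and the arrival order are arbitrary. Nothing is random.

### 4.1 Recovering one cluster

**Lemma 1.** *For every nonempty $C\subseteq V$ there is a set $L^*(C)$, either empty or a cluster of the output, such that*

$$|L^*(C)\triangle C|\le\min\{9\,b(C),\ |C|\}.$$

*Proof of Lemma 1.* Write $C_t:=C\cap V_t$. We first show that the metric always tells insiders from outsiders.

**Claim 1.** *Let $u,v\in V_t$ be insiders and let $z\in V_t$ be an outsider. Then $d^t_{uv}<1/2$, $d^t_{uz}>1/2$, and $|N_u^+\cap V_t|\ge\frac34|C_t|$.*

*Proof of Claim 1.* Since $C_t\neq\emptyset$, every non-fault in $V_t$ has fewer than $|C_t|/4$ witnesses in $V_t$. This gives the last assertion. It also gives $J(N_u^+\cap V_t,C_t)<1/4$, the same bound for $v$, and $J(N_z^+\cap V_t,C_t)>3/4$. The first two assertions follow from the triangle inequality. ∎

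For a cluster $L$ of the algorithm, let $\beta(L)$ be the number of faults of $C$ that it contains *at the end of the run*. Let $\alpha(L)$ and $\omega(L)$ be its *current* numbers of insiders and outsiders. We omit $L$ when it is clear.

**Claim 2.** *At all times, every cluster has $\min\{\alpha,\omega\}\le\beta$. No outsider joins a cluster with $\alpha>\beta$.*

*Proof of Claim 2.* By Claim 1 and the two-thirds rule, an insider can join only if $\alpha+\beta>2\omega$, and an outsider can join only if $\omega+\beta>2\alpha$.

The invariant holds when the cluster is opened. Suppose it holds now. If $\alpha>\beta$, then $\omega\le\beta$, so $\omega+\beta<2\alpha$ and no outsider can join. Symmetrically, no insider can join if $\omega>\beta$. These are the only two moves that could break the invariant. ∎

Call a cluster *locked* if $\alpha>4\beta$. A locked cluster stays locked, has $\omega\le\beta$, and receives no more outsiders.

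**Claim 3.** *Every locked cluster is eligible for every arriving insider $v$.*

*Proof of Claim 3.* Its $\alpha$ insiders are near by Claim 1, and it has at most $2\beta<\alpha/2$ other members. So more than two thirds of its members are near. Its size is at most $\frac32\alpha\le\frac32|C_t|\le2|N_v^+\cap V_t|$. ∎

Let $\Phi$ be the total size of the locked clusters minus the size of a largest one, with $\Phi=0$ if no cluster is locked. Only three kinds of steps can affect $\Phi$.

* *An insider joins a locked cluster.* By Claim 3 and the choice of a largest eligible cluster, this is a largest locked cluster. So $\Phi$ does not change.
* *A fault joins a locked cluster.* Then $\Phi$ grows by at most 1.
* *A cluster becomes locked.* Then $\Phi$ grows by at most its size. At this moment it holds $4\beta+1$ insiders, at most $\beta$ outsiders, and some of its $\beta$ faults.

A locked cluster with $\beta\ge1$ thus contributes at most $(4\beta+1)+\beta+\beta\le7\beta$ to $\Phi$ over the whole run. A cluster with $\beta=0$ is a singleton when it becomes locked, so an insider has just opened it. By Claim 3 no other cluster was locked at that step, and $\Phi$ remains 0. Therefore, at the end,

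$$\Phi\le7\sum_{L\text{ locked}}\beta(L).$$

Let $L^*$ be a largest locked cluster at the end, or $\emptyset$ if there is none. The other locked clusters hold at most $\Phi$ insiders, and each unlocked cluster $L$ holds at most $4\beta(L)$. Hence at most $7b(C)$ insiders lie outside $L^*$. The rest of $L^*\triangle C$ consists of at most $b(C)$ faults and at most $b(C)$ outsiders. This gives $|L^*\triangle C|\le9b(C)$.

Finally, if $L^*\ne\emptyset$, then $|L^*\setminus C|\le2\beta\le\alpha\le|L^*\cap C|$. So $|L^*\triangle C|\le|C|$ in either case. ∎

### 4.2 From recovery to cost

**Lemma 2.** *Let $\mathcal C$ be any clustering, with disagreement vector $y$, and let $1\le p<\infty$. Then*

$$
\|x\|_p\le8\|y\|_p+90\,\Psi,\qquad\text{where}\quad\Psi:=\Big(\sum_{C\in\mathcal C}b(C)\,|C|^p\Big)^{1/p}.
$$

*Proof of Lemma 2.* Call $v$ *placed* if $L(v)=L^*(C(v))$, and *misplaced* otherwise. Let $D:=\|y\|_p+9\Psi$.

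**Placed vertices.** A placed vertex $v\in C$ has $x(v)\le y(v)+|C\triangle L^*(C)|$. Both bounds of Lemma 1 together give

$$\sum_{C\in\mathcal C}|C|\cdot|C\triangle L^*(C)|^p\le9\Psi^p.$$

So the restriction of $x$ to the placed vertices has norm at most $D$.

**Misplaced vertices.** Here we use $x(v)\le|N_v^+|+|L(v)|$. Each $C\in\mathcal C$ has at most $9b(C)$ misplaced members, and $|N_v^+|\le y(v)+|C(v)|$. Hence

$$
\Big(\sum_{v\text{ misplaced}}|N_v^+|^p\Big)^{1/p}\le D. \tag{2}
$$

It remains to bound the terms $|L(v)|$, which we split into two groups.

First, suppose $L(v)=L^*(C)$ for some $C\in\mathcal C$. Then $v\in L^*(C)\setminus C$. For each $C$ there are at most $9b(C)$ such vertices, and $|L^*(C)|\le2|C|$. These terms have norm at most $18\Psi$.

Second, suppose $L=L(v)$ is not of this form. Then all members of $L$ are misplaced. By the size condition in Algorithm 1, the $i$-th vertex $u$ to enter $L$ has $|N_u^+|\ge\max\{1,(i-1)/2\}\ge i/3$. The average of $|N_u^+|$ over $L$ is therefore at least $|L|/6$, and Jensen's inequality gives

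$$|L|\cdot|L|^p\le6^p\sum_{u\in L}|N_u^+|^p.$$

By (2), these terms have norm at most $6D$.

In total, $\|x\|_p\le D+D+18\Psi+6D=8\|y\|_p+90\Psi$. ∎

## 5 Cost of Algorithm 1 in the Wave Model

We now bound the expectation of $\Psi$. To avoid any dependence on $k$, we group the waves by scale.

Let $\Sigma$ be the set of values $s\in\{1,\frac12,\frac14,\dots\}$ for which $(s/2,s]$ contains some $\varepsilon_j$ with $j\ge1$. For $s\in\Sigma$, take the least such $j$ and set $a_s:=\varepsilon_{j-1}$. The function $\phi_p$ is nondecreasing and $\phi_p(s)\le4\phi_p(s/2)$, so

$$
\phi_p(s)\le4\rho_p\max\{a_s,1/n\}. \tag{3}
$$

By Observation 1, each step $t$ has some $s\in\Sigma$ with $S(a_s)\subseteq V_t\subseteq S(s)$. Consequently, if $z$ is a fault of $C$ under *any* legal order, then for some $s\in\Sigma$ the following event occurs:

$$
E_s(z,C):\qquad\tau_z\le s\quad\text{and}\quad|W(z,C)\cap S(s)|\ge\max\{1,\ |C\cap S(a_s)|/4\}.
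$$

These events depend only on the stamps.

### 5.1 Probability of a fault

**Lemma 3.** *Let $q\ge1$ and $R>0$. Suppose that every $s$ in a set $\Sigma'\subseteq\Sigma$ satisfies $s^{2/q}\le R\max\{a_s,1/n\}$. Then for every vertex $z$ and every nonempty $C\subseteq V$,*

$$
\mathbb P\Big[\bigcup_{s\in\Sigma'}E_s(z,C)\Big]\le\Big(\frac{256\,qR\,|W(z,C)|}{|C|}\Big)^q.
$$

*Proof of Lemma 3.* Write $W:=W(z,C)$, $w:=|W|$, and $m:=|C|$. We may assume $w\ge1$, since otherwise the events are empty. Set $\mu_s:=ms^{2/q}/R$. The hypothesis and $m\le n$ give $ma_s\ge\mu_s-1$. We split the scales into two classes.

**Case 1: $\mu_s\le32ws$.** Let $\theta:=32Rw/m$. Then $s^{2/q}\le\theta s$, so $s^2\le\theta^qs^q\le\theta^qs$, and hence $s\le\theta^q$. Every event in this class therefore implies $\tau_z\le\theta^q$. Their union has probability at most $\theta^q$.

**Case 2: $\mu_s>32ws$.** If $E_s(z,C)$ occurs, then some $u\in W$ satisfies $\tau_z\le s$, $\tau_u\le s$, and $4(1+X_u)\ge Y_u$, where

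$$
X_u:=|(W\setminus\{u\})\cap S(s)|,\qquad Y_u:=|(C\setminus\{z,u\})\cap S(a_s)|.
$$

Since $z\notin W$, the stamps $\tau_z$ and $\tau_u$ are independent of each other and of the pair $(X_u,Y_u)$. Thus

$$
\mathbb P[E_s(z,C)]\le s^2\sum_{u\in W}\Big(\mathbb P[Y_u\le\mu_s/2]+\mathbb P[X_u\ge\mu_s/8-1]\Big).
$$

A binomial variable $Z$ satisfies $\mathbb E[e^{\lambda Z}]\le\exp((e^\lambda-1)\mathbb E[Z])$ for all real $\lambda$. Here $\mathbb E[Y_u]\ge(m-2)a_s\ge\mu_s-3$ and $\mathbb E[X_u]\le ws<\mu_s/32$. We apply Markov's inequality with $\lambda=-1$ and $\lambda=1$, using $1-1/e\ge5/8$ and $e-1\le2$:

$$
\mathbb P[Y_u\le\mu_s/2]\le e^{15/8-\mu_s/8},\qquad\mathbb P[X_u\ge\mu_s/8-1]\le e^{1-\mu_s/16}.
$$

Hence $\mathbb P[E_s(z,C)]\le10\,ws^2e^{-\mu_s/16}$. The intervals $(s^2/4,s^2]$ are disjoint, so

$$
\sum_{s\in\Sigma}s^2e^{-\mu_s/16}\le\frac43\int_0^\infty\exp\Big(-\frac{m\,\zeta^{1/q}}{16R}\Big)\,d\zeta=\frac43\,\Gamma(q+1)\Big(\frac{16R}{m}\Big)^q.
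$$

We add the two cases, using $\Gamma(q+1)\le q^q$ and $w\le w^q$. The total probability is at most

$$\Big(1+\frac{20}{3}\Big)\Big(\frac{32qRw}{m}\Big)^q\le\Big(\frac{256qRw}{m}\Big)^q.\qquad∎$$

### 5.2 Proof of item 1 of Theorem 2

Let $p<\infty$, and let $\mathcal C$ be an optimal clustering for the $\ell_p$-norm, with disagreement vector $y$. Call $s\in\Sigma$ *late* if $s\ge n^{-1/2}$, and *early* otherwise. We have $\phi_p(s)=s^{2/p}$ at late scales and $\phi_p(s)=n^{1-1/p}s^2$ at early scales.

Define a vector $Z^{\rm late}$ indexed by $V\times\mathcal C$. Its $(z,C)$ entry is $|C|$ if $E_s(z,C)$ occurs for some late $s$, and 0 otherwise. Define $Z^{\rm early}$ in the same way. Under every legal order,

$$\Psi\le\|Z^{\rm late}+Z^{\rm early}\|_p\le\|Z^{\rm late}\|_p+\|Z^{\rm early}\|_1.$$

**Bounding the late scales.** By (3), Lemma 3 applies with $q=p$ and $R=4\rho_p$. Together with (1), it gives

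$$
\mathbb E\|Z^{\rm late}\|_p^p\le(1024\,p\rho_p)^p\sum_{z,C}|W(z,C)|^p\le\big(2048\,p\rho_p\|y\|_p\big)^p.
$$

**Bounding the early scales.** By (3), Lemma 3 applies with $q=1$ and $R=4\rho_pn^{1/p-1}$. Together with (1) and Hölder's inequality, it gives

$$
\mathbb E\|Z^{\rm early}\|_1\le2048\,\rho_p\,n^{1/p-1}\|y\|_1\le2048\,\rho_p\|y\|_p.
$$

By Jensen's inequality, $\mathbb E[\Psi]\le4096\,p\rho_p\mathsf{OPT}_p$. Lemma 2 and $\rho_p\ge1$ now give $\mathbb E\|x\|_p=O(p\rho_p)\cdot\mathsf{OPT}_p$.

For $\log n<p\le\infty$, apply this bound with $p':=\log n$. We have $\|x\|_p\le\|x\|_{p'}$ and $\mathsf{OPT}_{p'}\le2\,\mathsf{OPT}_p$. Also $\rho_{p'}\le\rho_p$, because $\phi_p(s)$ is nondecreasing in $p$. So the ratio is $O(\rho_p\log n)$. ∎

## 6 Choosing the Schedule

### 6.1 Proof of the upper bound in Theorem 1

Take $\varepsilon_0=0$ and

$$\varepsilon_j=n^{-(2^{k-j}-1)/(2^k-1)}\qquad(1\le j\le k).$$

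At $j=0$ the right-hand side equals $1/n=\eta_0$. Hence $\varepsilon_j^2/\eta_{j-1}=n^{1/(2^k-1)}$ for every $j\ge1$, and item 1 of Theorem 2 gives the bound. ∎

### 6.2 Proof of Theorem 3

By Theorem 2, the optimal ratio under a given schedule is $\Theta(\rho_p)$ for fixed $p$. Consider a fully online schedule, and let $j^*$ be the first index with $\varepsilon_{j^*}\ge n^{-1/2}$. Then $\eta_{j^*-1}\le n^{-1/2}$, so the term $j^*$ in $\rho_p$ is at least $n^{1/2-1/p}$. Thus $\rho_p\ge\rho_p^*$.

**Schedules with $\rho_p\le4\rho_p^*$.**

* For $p<2$, take $\varepsilon_j=n^{-(p/2)^j}$ for $j=1,2,\dots$ until this value is at least $1/2$, and then add a final wave. Since $\phi_p(s)\le s^{2/p}$, we get $\rho_p\le2$ with $O(\log\log n)$ waves.
* For $p=2$, take $k=\lceil\log n\rceil$ and $\varepsilon_j=2^{j-k}$ for $j\ge1$. Then $\rho_2\le2$.
* For $p>2$, write $\varepsilon_j=\xi_j/\sqrt n$ for $j\ge1$, where $n^{-1/2}=\xi_0<\xi_1<\dots<\xi_k=\sqrt n$. The $j$-th term in $\rho_p$ is $\rho_p^*\min\{\xi_j^2,\xi_j^{2/p}\}/\xi_{j-1}$. Take $\xi_j=\sqrt{\xi_{j-1}}$ until this value is at least $1/2$. Let the next value be 2, and continue with $\xi_j=\min\{\xi_{j-1}^{p/2},\sqrt n\}$. This gives $\rho_p\le4\rho_p^*$ with $O(\log\log n)$ waves.

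**Fewer waves do not suffice.** Suppose $\rho_p\le K\rho_p^*$ for a constant $K\ge2$. Then

$$
\eta_j^{2/p}\le K\rho_p^*\,\eta_{j-1}\qquad\text{for all }j\ge j^*. \tag{4}
$$

For $p\le2$, put $\lambda_j:=\log(1/\eta_j)$. Inequality (4) becomes $\lambda_{j-1}\le(2/p)\lambda_j+\log K$, while $\lambda_k=0$ and $\lambda_{j^*-1}\ge\frac12\log n$. If $p=2$, this forces $k\log K\ge\frac12\log n$. If $p<2$, it forces $2^k\log K\ge\frac12\log n$.

For $p>2$, put $\lambda_j:=\log(\sqrt n\,\eta_j)$. Inequality (4) becomes $\lambda_j\le(p/2)(\lambda_{j-1}+\log K)$, while $\lambda_{j^*-1}\le0$ and $\lambda_k=\frac12\log n$. This forces $k(p/2)^k\log K\ge\frac12\log n$.

Thus $k=\Omega(\log n)$ for $p=2$, and $k=\Omega(\log\log n)$ otherwise.

**Random order.** The order by stamp is legal for the schedules above, so Algorithm 1 is $O(\rho_p^*)$-competitive in random order. Corollary 1 in Appendix A gives the matching lower bound. ∎

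## 7 Conclusion

A random sample remains useful when it arrives online, provided that it is small enough. About $\log\log n$ nested samples give a constant ratio for the $\ell_1$-norm, although every decision is made online and the adversary orders every wave. The analysis rests on Lemma 2, which holds for all orders. It can be applied to any other arrival model in which the probability of a fault can be estimated.

When $p$ grows with $n$, our bounds leave a gap of $\min\{p,\log n\}$. The AOS lower bound of [DMN26a] shows that this factor is sometimes needed at $p=\infty$, and it remains to determine for which schedules. It would also be interesting to know whether doubly exponential gains occur for other problems studied with a sample, such as set cover and Steiner tree.

## A Lower Bounds

In this appendix, $x$ denotes the disagreement vector of an arbitrary online algorithm. Every competitive ratio is at least 1.

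### A.1 The gadget

Let $1/n\le\eta\le1/24$ and $M:=\lfloor1/(4\eta)\rfloor$. Then

$$6\le M\le n/4,\qquad M\eta\le1/4,\qquad M-2\ge1/(8\eta).$$

An *$\eta$-gadget* is a set of $M$ vertices in which some disjoint pairs are *marked*. Each vertex of the gadget is assigned one of two *sides*, uniformly and independently. Two of its vertices are joined by a positive edge exactly when they are on the same side or form a marked pair. Our instances consist of disjoint gadgets, with all other edges negative.

Suppose there are $H\ge1$ marked pairs in total. Clustering each side of each gadget separately, and leaving the remaining vertices as singletons, shows that

$$
\mathsf{OPT}_p\le2H^{1/p}. \tag{5}
$$

A gadget is *exposed* if it avoids the offline sample and its first two arrivals form a marked pair.

**Lemma 4.** *Fix the algorithm's coins and everything about the input except the sides in a gadget $Q$. Suppose that $Q$ is exposed, with the same first pair, for every choice of these sides. Then the expectation over these sides satisfies $\mathbb E\|x\|_p\ge1/(64\eta)$ for every $p$.*

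*Proof of Lemma 4.* Let $u,v$ be the first two arrivals from $Q$. Until both have been assigned, nothing visible depends on the sides in $Q$. So whether they share a cluster is fixed.

Suppose they do. A third vertex of $Q$ is a positive neighbor of exactly one of them with probability $1/2$, and it then has a disagreement with $u$ or $v$. Suppose they do not. A third vertex of $Q$ is a positive neighbor of both with probability $1/4$, and again it has a disagreement with $u$ or $v$.

In both cases $\mathbb E[x(u)+x(v)]\ge(M-2)/4$. The lemma follows from $\|x\|_p\ge(x(u)+x(v))/2$. ∎

### A.2 Lower bound for a fixed schedule

*Proof of item 2 of Theorem 2.* Fix $j$, and write $s:=\varepsilon_j$, $a:=\varepsilon_{j-1}$, and $\eta:=\eta_{j-1}$. We show that an $r$-competitive algorithm has $r=\Omega(\phi_p(s)/\eta)$. Since $\phi_p(s)\le1$, we may assume $\eta\le1/24$.

Take $\lfloor n/M\rfloor$ disjoint $\eta$-gadgets. They have room for $\lfloor n/M\rfloor\lfloor M/2\rfloor\ge n/6$ marked pairs. Mark as many as possible, up to a total of $\lfloor s^{-2}\rfloor$. The number $H$ of marked pairs then satisfies

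$$
\tfrac16\min\{n,s^{-2}\}\le H\le s^{-2}.
$$

**Claim 4.** *There is a legal order, depending only on the stamps, under which each gadget with $h$ marked pairs is exposed on an event that has probability at least $hs^2/16$ and depends only on the stamps in that gadget.*

*Proof of Claim 4.* We use $1-e^{-\zeta}\ge\zeta/2$ for $0\le\zeta\le1$.

**Case 1: $s\ge2\eta$.** The adversary starts wave $j$ with the marked pairs that lie entirely in it, one pair after another. A gadget avoids $S(a)$ with probability at least $1-Ma\ge3/4$. Given this, its vertices lie in wave $j$ independently, each with probability $(s-a)/(1-a)\ge s/2$. The gadget is then exposed if one of its marked pairs lies in wave $j$. The probability is at least $\frac34(1-e^{-hs^2/4})\ge hs^2/16$.

**Case 2: $s<2\eta$.** The adversary sorts the vertices by stamp. Since $\varepsilon_0\le\eta$, a gadget is exposed if one of its marked pairs has both stamps in $(\eta,2\eta]$ and all its other stamps exceed $2\eta$. These events are disjoint for different pairs. Their total probability is at least $h\eta^2(1-2\eta M)\ge hs^2/8$. ∎

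By Claim 4 and independence, some gadget is exposed with probability at least $1-e^{-Hs^2/16}\ge Hs^2/32$. The order does not depend on the sides. We may therefore condition on the stamps and apply Lemma 4 to the first exposed gadget. Comparing with (5),

$$
2H^{1/p}\,r\ge\frac{Hs^2}{32}\cdot\frac1{64\eta}.
$$

Since $H^{1-1/p}s^2\ge\phi_p(s)/6$, we conclude that $r=\Omega(\phi_p(s)/\eta)$. ∎

**Corollary 1.** *In the RO model, every randomized algorithm is $\Omega(n^{1/2-1/p})$-competitive for the $\ell_p$-norm.*

*Proof of Corollary 1.* Apply the proof above to the schedule $(0,\ n^{-1/2},\ \frac32n^{-1/2},\ 1)$ with $j=2$. It falls under Case 2, where the order is uniformly random. ∎

### A.3 Lower bound for adaptively chosen waves

Now the algorithm knows the vertex set $V=[n]$ and chooses the sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_k=V$ itself. It picks $S_j$ after clustering $S_{j-1}$, using its coins and everything it has seen. Wave $j$ is $S_j\setminus S_{j-1}$. Our adversary will fix the graph and one linear order in advance, and present each wave in that order.

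*Proof of the lower bound in Theorem 1.* Suppose the algorithm is $r$-competitive for the $\ell_1$-norm. The *null run* is its run on the all-negative graph with the natural order on $[n]$. From now on, $S_j$ denotes the random set chosen in the null run, and $\sigma_j:=|S_j|/n$.

**Claim 5.** *If $a\ge1/n$ and $24a\le c\le1$, then $\mathbb P[\sigma_{j-1}<a\text{ and }\sigma_j\ge c]\le512\,ra/c^2$ for every $j$.*

*Proof of Claim 5.* Place one $a$-gadget $Q$, with one marked pair $u,v$, on uniformly random distinct vertices. Move $u$ and $v$ to the front of the natural order. Fix coins for which $\sigma_{j-1}<a$ and $\sigma_j\ge c$.

Wave $j$ of the null run has $\ell\ge\frac{23}{24}cn\ge23$ vertices. It contains both $u$ and $v$ with probability at least $\ell(\ell-1)/n^2\ge c^2/2$. Given this, each other vertex of $Q$ lies in $S_{j-1}$ with probability at most $an/(n-2)\le2a$. So $Q$ avoids $S_{j-1}$ with conditional probability at least $1-2aM\ge1/2$.

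When both events occur, the first $j-1$ waves are the same as in the null run, and the algorithm picks the same $S_j$. Then $Q$ is exposed, whatever the sides are. If $P$ is the probability in the claim, Lemma 4 and (5) give

$$2r\ge P\cdot\frac{c^2}{4}\cdot\frac1{64a}.\qquad∎$$

Define thresholds by

$$T_0:=1/n,\qquad T_j:=\big(512\,r\cdot2^{k-j+1}\,T_{j-1}\big)^{1/2}.$$

By induction, every $T_j$ is at least $1/n$. We claim that

$$
\mathbb P[\sigma_{j-1}<T_{j-1}\text{ and }\sigma_j\ge T_j]\le2^{-(k-j+1)}.
$$

If $T_j>1$, the event is empty. Otherwise $T_{j-1}\le T_j^2/512\le T_j/24$, and Claim 5 applies.

These $k$ probabilities sum to less than 1, and $\sigma_0<T_0$. Hence some outcome has $\sigma_j<T_j$ for all $j$. Since $\sigma_k=1$, it follows that $T_k>1$. Unrolling the recursion,

$$
0<\log T_k=-2^{-k}\log n+(1-2^{-k})\log(512r)+\sum_{i=1}^k i\,2^{-i}.
$$

The last sum is less than 2, and $1-2^{-k}\ge1/2$. Therefore $\log(512r)>\frac{\log n}{2^k-1}-4$, that is, $r>2^{-13}\,n^{1/(2^k-1)}$. ∎

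### A.4 Lower bound for Pivot

Online Pivot assigns an arriving vertex to the earliest pivot among its positive neighbors. If there is none, the vertex becomes a pivot and opens a cluster.

**Proposition 1.** *Under every fully online schedule, the competitive ratio of Pivot for the $\ell_1$-norm is $\Omega(\max_j\varepsilon_j/\eta_{j-1})$. In particular, it is $\Omega(n^{1/k})$.*

*Proof of Proposition 1.* Fix $j$ and define $s$, $a$, and $\eta$ as in Section A.2. We may assume $s\ge24\eta$. Take a positive clique on $M=\lfloor1/(4\eta)\rfloor$ vertices, and make one of its edges $uv$ negative. All other edges are negative, so $\mathsf{OPT}_1\le2$. The adversary puts $u$ first in its wave.

With probability at least $(s-a)(1-Ma)\ge s/2$, the vertex $u$ lies in wave $j$ and no vertex of the clique lies in an earlier wave. Then $u$ is a pivot and takes the whole clique except $v$. The cost is at least $M-2\ge1/(8\eta)$, so the ratio is $\Omega(s/\eta)$.

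Finally, $\prod_{j=1}^k\eta_j/\eta_{j-1}=n$, so some factor is at least $n^{1/k}>1$. For that index $\eta_j=\varepsilon_j$, which gives the second assertion. ∎
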